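\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Prb}{\mathbf{P}}
\DeclareMathOperator{\Mean}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\title{Mesh-independent convergence of subsolutions\\
for smooth convex control problems with jump noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
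\maketitle

\begin{abstract}
Bet and Fischer proved that their piecewise affine subsolutions converge to the value function of a convex stochastic control problem when the number of time steps is fixed. We consider Euler discretizations with additive noise, strongly convex control costs and value functions with uniformly Lipschitz gradients, under a moment condition. For L\'evy noise of finite variation, we show that convergence is uniform in the time step. For compound Poisson noise and state dimension $d\geq5$, the expected error after $n$ iterations is $O(n^{-2/d})$ uniformly in the step, and the exponent is optimal. Averaging the small increments in the simulation step extends uniform convergence to all L\'evy noise without Gaussian part. With a Gaussian part it can fail.
\end{abstract}

\medskip {\small \textbf{MSC2020 subject classifications:} (Primary) 90C39, 93E20, (Secondary) 49M25, 60G51, 90C15.}

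\section{Introduction}

In this paper, we bound the error of the subsolution algorithm of Bet and Fischer \cite{BF} for stochastic systems, independently of the number $N$ of time steps. One iteration of that algorithm simulates a trajectory and then adds one hyperplane per time step to the stored subsolution. The main theorem of \cite[Section~5]{BF} states that, for fixed $N$, the subsolutions converge almost surely to the value function at time zero on the support of the initial distribution. The problems that motivate the method come from continuous time, so that $N$ is large. The theorem leaves open whether more iterations are needed as the time grid is refined.

We study this question for Euler discretizations in which control and noise enter additively, the control costs are strongly convex, and the value functions have uniformly Lipschitz gradients. We also impose a moment condition. For this class we strengthen the theorem of \cite{BF} in three ways. First, the unmodified algorithm converges uniformly in $N$ whenever the noise comes from a L\'evy process of finite variation. Second, for compound Poisson noise and state dimension $d\geq5$, the expected error after $n$ iterations is at most a constant times $n^{-2/d}$. The constant does not depend on $N$, and the exponent cannot be improved. Third, the same bounds hold for the excess cost of the induced feedback policies. These statements follow from an estimate for general noise distributions (Theorem~\ref{thm:main}). That estimate also has a version without explicit rate which is uniform in $d$, provided the dimensions of the control, the noise and the initial distribution stay bounded.

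For noise of infinite variation we change the simulation step, replacing small increments by their mean. The updating step still uses the true noise, so the output is still a subsolution of the original problem. This variant converges uniformly in $N$ for every L\'evy process without Gaussian part that satisfies the moment condition. A Gaussian part with covariance $\Sigma$ leaves an error of order at most $\tr\Sigma$, and an example shows that this order can be unavoidable.

We now compare with earlier work. The algorithm grew out of \cite{F} and of Kelley's cutting plane method \cite{Kelley}, and it is a form of stochastic dual dynamic programming \cite{PP}. For noise with finite support, almost sure convergence on convex problems was proved in \cite{GLP}, and iteration bounds were given by Lan \cite{Lan} and by Zhang and Sun \cite{ZS}. With a deterministic choice of scenarios, the bound of \cite{ZS} for accuracy $\eps$ is of order $N(N/\eps)^d$. Forcier and Lecl\`ere \cite{FL} allowed general noise. For random sampling, the closest result is that of Lecl\`ere \cite{Lec}: the expected number of iterations with error above $N\eps$ is $O(N\eps^{-(d+1)})$. His bound for a discount factor $\beta$ is free of $N$ but polynomial in $1/(1-\beta)$, which is of order $N$ under time discretization. These results need no smoothness and apply to more problems than ours. All of the bounds diverge, however, as the time step tends to zero.

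A second line of work removes the dimension from the bounds by means of strong convexity; see \cite{BGLM} for deterministic problems and \cite{BG} for a variant of the stochastic algorithm. There the bounds grow at least doubly exponentially in $N$. Our statement on dimensions is more restrictive, but it is uniform in $N$.

From \cite{Lec} and \cite{EMGM} we take the idea of bounding the error by the increments of the subsolution along the sampled trajectory. From \cite{Lan} we take the idea of counting well separated trial points. Two further steps remove the dependence on $N$. The first replaces the sum of the $N$ increments by their time average, plus the increments at time zero and at the jump times. The second deals with the jump times. On a fine grid, two iterations almost never jump at the same time, so a packing argument at a fixed time is of no use. We show that a hyperplane also gives information at later times. Iterations that make progress at a jump in the same region must therefore jump in decreasing order of time, and independent jump times contain only short decreasing subsequences.

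Section~\ref{sec:problem} describes the control problems. Section~\ref{sec:algorithm} recalls the algorithm and estimates the cost of the induced policies. Section~\ref{sec:convergence} contains the main estimate, and Section~\ref{sec:levy} applies it to L\'evy noise. Section~\ref{sec:lower} gives lower bounds.

\section{The optimization problem}\label{sec:problem}

Fix $T>0$ and $N\in\mathbb N$, and set $h\doteq T/N$. Let $\Gamma\subseteq\R^{d_2}$ be closed and convex with $0\in\Gamma$. Let $B$ be a $d\times d_2$ matrix. Rescaling the controls, we take its operator norm to be at most one. The state evolves in $\R^d$ according to
\[
 X_{j+1}=X_j+h\bigl(b(X_j)+B\gamma_j\bigr)+\xi_{j+1},\qquad \gamma_j\in\Gamma .
\]
The noise variables $\xi_j$ are independent with common law $\mu$, which may depend on $N$. The initial state $\zeta$ has law $\nu$ and is independent of the noise. A feedback policy $u=(u_j)$ started from $X_0=x$ has cost
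\[
 J(x,u)\doteq\Mean\Bigl[h\sum_{j=0}^{N-1}\bigl(f(X_j)+c(u_j(X_j))\bigr)+F(X_N)\Bigr].
\]
Write $Pg(x)\doteq\int g(x+y)\,\mu(dy)$. The Bellman operator is
\begin{equation}\label{eq:bellman}
 \mathcal Lg(x)\doteq\inf_{\gamma\in\Gamma}\bigl\{hf(x)+hc(\gamma)+Pg\bigl(x+hb(x)+hB\gamma\bigr)\bigr\},
\end{equation}
and the value functions are $V_N\doteq F$ and $V_j\doteq\mathcal LV_{j+1}$. Our hypotheses involve positive constants $a,\kappa,L,M$.
\begin{itemize}
\item[(A1)] The drift $b$ is $a$-Lipschitz, and $|b(0)|\leq M$.
\item[(A2)] The functions $f,F,c$ are non-negative and continuous, with $f(x)\vee F(x)\leq M(1+|x|^2)$ and $c(0)\leq M$. The function $c-|\cdot|^2/(2\kappa)$ is convex on $\Gamma$.
\item[(A3)] The variable $W\doteq1+|\zeta|+\max_{j\leq N}|\xi_1+\dots+\xi_j|$ satisfies $\Mean[W^3]\leq M$.
\item[(A4)] There is a set $\mathfrak C$ of non-negative convex functions of at most quadratic growth which contains $0$ and $F$ and is stable under $\mathcal L$ and under finite maxima. It also contains the positive part of every supporting affine function of its members.
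\item[(A5)] Each $V_j$ is differentiable with $L$-Lipschitz gradient.
\item[(A6)] The time step satisfies $h(a+2\kappa L)\leq1/4$.
\end{itemize}
They are in force throughout. Assumption (A4) is the convexity assumption of \cite{BF}. For $g\in\mathfrak C$, strong convexity shows that the infimum in \eqref{eq:bellman} is attained at a unique point, which depends continuously on $x$. The usual verification argument then identifies $V_j$ with the minimal cost from time $j$.

We call $T,a,\kappa,L,M$ the \emph{structural constants}. The letter $C$ denotes constants that depend only on them; in particular, $C$ depends neither on $N$ nor on any dimension. Constants $C_d$ may also depend on $d$ and on an upper bound for $\Mean[W^{d+7}]$. For instance, the zero control and Gronwall's lemma give
\begin{equation}\label{eq:growth}
 V_j(x)\leq C(1+|x|^2).
\end{equation}

\begin{definition}
A \emph{subsolution} is a family $w=(w_0,\dots,w_N)$ in $\mathfrak C$ such that $w_N\leq F$ and $w_j\leq\mathcal Lw_{j+1}$ for $j<N$. Its \emph{gap} is $G_j\doteq V_j-w_j$. Its \emph{induced policy} $u^w_j(x)$ is the minimizer in $\mathcal Lw_{j+1}(x)$.
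\end{definition}

The gap is non-negative because $\mathcal L$ is monotone. Both $0$ and $V$ are subsolutions, and $u^*\doteq u^V$ is the optimal policy. The two model classes of \cite{BF} satisfy (A5) uniformly in $N$ when their coefficients are smooth. To check this, recall that a convex function $g$ has $L$-Lipschitz gradient if and only if $g(x+z)+g(x-z)-2g(x)\leq L|z|^2$ for all $x,z$.

\begin{example}[Linear-convex models]
Let $b$ be linear, and let $f,F$ be convex with $K_0$-Lipschitz gradients. Partial minimization preserves convexity, so (A4) holds with all non-negative convex functions of at most quadratic growth. Use the control $u^*_j(x)$ also at $x\pm z$. This shows that the Lipschitz constants $L_j$ of $\nabla V_j$ satisfy $L_j\leq hK_0+(1+ah)^2L_{j+1}$. Hence (A5) holds with $L=e^{2aT}(1+T)K_0$, whatever the noise.
\end{example}

\begin{example}[Monotone-convex models]
Let $f$, $F$ and the components of $x\mapsto x+hb(x)$ be convex and non-decreasing. Then (A4) holds with the non-decreasing members of the previous class \cite[Section~2]{BF}. Suppose that $f$, $F$ and the derivatives of $f$, $F$, $b$ are $K_0$-Lipschitz. Then each $V_j$ is Lipschitz with constant $K_1=e^{aT}(1+T)K_0$. The previous argument gives $L_j\leq hK_0(1+K_1)+(1+ah)^2L_{j+1}$, and (A5) follows.
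\end{example}

\section{The algorithm}\label{sec:algorithm}

Choose a Borel set $D\subseteq\R^d$, to be thought of as the set of small increments. A noise value outside $D$ will be called a \emph{jump}. Let $m\doteq\Mean[\xi_1\mid\xi_1\in D]$, with $m\doteq0$ if $\mu(D)=0$. We consider two ways of simulating the noise:
\[
 \chi(y)\doteq y\quad\text{(\emph{plain})},\qquad\qquad
 \chi(y)\doteq m\ind_D(y)+y\ind_{D^c}(y)\quad\text{(\emph{averaged})}.
\]
Plain simulation gives the algorithm of \cite{BF}. In that case $D$ appears only in the analysis. Let $(\zeta^n,\xi^n_1,\dots,\xi^n_N)$, $n\geq0$, be independent copies of $(\zeta,\xi_1,\dots,\xi_N)$, and let $w^0$ be any subsolution.

\begin{algo}[From $w^n$ to $w^{n+1}$]\leavevmode
\begin{enumerate}
\item \emph{Simulation.} Start from $X^n_0\doteq\zeta^n$. For $j=0,\dots,N-1$, put
\[
 \gamma^n_j\doteq u^{w^n}_j(X^n_j),\quad
 Y^n_j\doteq X^n_j+h\bigl(b(X^n_j)+B\gamma^n_j\bigr),\quad
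 X^n_{j+1}\doteq Y^n_j+\chi(\xi^n_{j+1}).
\]
\item \emph{Updating.} Let $w^{n+1}_N$ be the maximum of $w^n_N$ and an affine function supporting $F$ at $X^n_N$. For $j=N-1,\dots,0$, let $w^{n+1}_j$ be the maximum of $w^n_j$ and an affine function supporting $\mathcal Lw^{n+1}_{j+1}$ at $X^n_j$.
\end{enumerate}
\end{algo}

The supporting functions may be chosen by any measurable rule that does not look at later iterations. As in \cite[Proposition~1]{BF}, the $w^n$ form a non-decreasing sequence of subsolutions. Indeed, (A4) keeps them in $\mathfrak C$, and for $j<N$ both functions in the maximum lie below $\mathcal Lw^{n+1}_{j+1}$. This also gives
\begin{equation}\label{eq:tight}
 w^{n+1}_N(X^n_N)=F(X^n_N),\qquad w^{n+1}_j(X^n_j)=\mathcal Lw^{n+1}_{j+1}(X^n_j)\quad(j<N).
\end{equation}

The remainder of this section concerns a fixed subsolution. Set $\ell\doteq\sqrt{L/2}$ and $\theta\doteq\kappa Lh=2\kappa\ell^2h$, so that $\theta\leq1/8$. The first lemma is a one-sided form of Glaeser's classical inequality.

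\begin{lemma}\label{lem:sqrt}
Let $\varphi:\R^d\to\R$ have $L$-Lipschitz gradient, let $\psi\leq\varphi$ be convex and finite, and set $G\doteq\varphi-\psi$. If $q\in\partial\psi(x)$ and $\pi\doteq\nabla\varphi(x)-q$, then
\begin{equation}\label{eq:semiconcave}
 G(x+z)\leq G(x)+\pi\cdot z+\ell^2|z|^2\quad\text{for all }z,\qquad|\pi|\leq2\ell\sqrt{G(x)}.
\end{equation}
Moreover, $\sqrt G$ is $\ell$-Lipschitz.
\end{lemma}

\begin{proof}
Subtract the subgradient inequality for $\psi$ from the Taylor bound for $\varphi$. This gives the first inequality. Its right-hand side is non-negative at $z=-\pi/(2\ell^2)$, which gives the second. Together they yield $G(x+z)\leq(\sqrt{G(x)}+\ell|z|)^2$.
\end{proof}

The lemma applies both to $G_j$ and to $PG_j=PV_j-Pw_j$. Write
\[
 \Phi^w_j(x)\doteq x+h\bigl(b(x)+Bu^w_j(x)\bigr),\qquad\Phi_j\doteq\Phi^V_j .
\]

\begin{lemma}\label{lem:onestep}
Let $w$ be a subsolution with gap $G$. For $j<N$ and $x\in\R^d$,
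\begin{align}
 PG_{j+1}(\Phi_j(x))&\leq G_j(x),\label{eq:super}\\
 V_j(x)-\mathcal Lw_{j+1}(x)&\leq PG_{j+1}(\Phi^w_j(x)),\label{eq:upper}\\
 |u^w_j(x)-u^*_j(x)|&\leq2\kappa\ell\sqrt{G_j(x)}.\label{eq:control}
\end{align}
Moreover, $|u^*_j(x)|\leq C(1+|x|)$, and $\Phi_j-\Id$ is Lipschitz with constant $h(a+2\kappa L)$.
\end{lemma}

\begin{proof}
For \eqref{eq:super}, insert $u^*_j(x)$ in $\mathcal Lw_{j+1}(x)\geq w_j(x)$. For \eqref{eq:upper}, insert $u^w_j(x)$ in $\mathcal LV_{j+1}(x)$.

Let $\psi,\varphi$ be finite convex functions with $\varphi$ differentiable. Let $\gamma$ and $\gamma'$ minimize $hc+\psi(z+hB\,\cdot)$ and $hc+\varphi(z'+hB\,\cdot)$ over $\Gamma$. Put $p'\doteq\nabla\varphi(z'+hB\gamma')$. By the optimality conditions, $\gamma'$ minimizes $c+p'\cdot B(\cdot)$, and $\gamma$ minimizes $c+p\cdot B(\cdot)$ for some $p\in\partial\psi(z+hB\gamma)$. Let $q\in\partial\psi(z+hB\gamma')$. Strong convexity of $c$ and monotonicity of $\partial\psi$ give
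\[
 |\gamma-\gamma'|^2\leq\kappa(p'-p)\cdot B(\gamma-\gamma')\leq\kappa(p'-q)\cdot B(\gamma-\gamma').
\]
Hence $|\gamma-\gamma'|\leq\kappa|p'-q|$.

Take $\psi=Pw_{j+1}$, $\varphi=PV_{j+1}$ and $z=z'=x+hb(x)$. Then \eqref{eq:control} follows from \eqref{eq:semiconcave} and \eqref{eq:super}. Taking $\psi=\varphi=PV_{j+1}$ shows that $u^*_j$ is Lipschitz with constant $\kappa L(1+ah)\leq2\kappa L$. Finally, the policy induced by $w=0$ is the minimizer of $c$, whose norm is at most $\sqrt{2\kappa M}$. The growth bound on $u^*_j$ thus follows from \eqref{eq:control} and \eqref{eq:growth}.
\end{proof}

By the next result, every bound on the gap at time zero also bounds the excess cost of the induced policy.

\begin{proposition}\label{prop:policy}
For every subsolution $w$ and every $x\in\R^d$,
\[
 J(x,u^w)-V_0(x)\leq(e^{2\kappa LT}-1)\bigl(V_0(x)-w_0(x)\bigr).
\]
\end{proposition}

\begin{proof}
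Set $\Delta_j(x)\doteq PG_{j+1}(\Phi^w_j(x))-PG_{j+1}(\Phi_j(x))$. By Lemma~\ref{lem:sqrt} and \eqref{eq:control}, the square roots of these two terms differ by at most $\theta\sqrt{G_j(x)}$. With \eqref{eq:super} we get
\[
 \Delta_j\leq\bigl((1+\theta)^2-1\bigr)G_j,\qquad PG_{j+1}\circ\Phi^w_j\leq(1+\theta)^2G_j .
\]
Under $u^w$ and the true noise, therefore, $\Mean[G_j(X_j)]\leq(1+\theta)^{2j}G_0(x)$. The minimizing property of $u^w_j$ gives
\[
 hf+hc(u^w_j)+PV_{j+1}\circ\Phi^w_j-V_j\leq\Delta_j .
\]
Evaluate at $X_j$, take expectations and sum over $j$. The result is $J(x,u^w)-V_0(x)\leq((1+\theta)^{2N}-1)G_0(x)$.
\end{proof}

\section{Convergence for stochastic systems}\label{sec:convergence}

Let $G^n$ be the gap of $w^n$. We measure the error by
\[
 \err_n\doteq\Mean\int\bigl(V_0(x)-w^n_0(x)\bigr)\,\nu(dx).
\]
This sequence is non-increasing, and it is bounded by $C$ because of \eqref{eq:growth}. Besides its moments, the noise enters our estimate through three numbers:
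\[
 \Lambda\geq N\mu(D^c),\qquad v\doteq N\int_D|y-m|^2\mu(dy),\qquad\sigma\doteq N\int_D|\chi(y)-m|\,\mu(dy).
\]
Thus $\Lambda$ is any upper bound for the expected number of jumps, and $v$ is the total variance of the small increments. The number $\sigma$ is the expected variation of the centred small increments that are simulated. It vanishes for averaged simulation. Finally, set
\[
 \alpha_d(n)\doteq\begin{cases}n^{-1/2}&\text{if }d\leq3,\\ n^{-1/2}(1+\log n)&\text{if }d=4,\\ n^{-2/d}&\text{if }d\geq5.\end{cases}
\]

\begin{theorem}\label{thm:main}
Assume \emph{(A1)--(A6)}. For every Borel set $D$, either type of simulation, every initial subsolution and every $n\geq1$,
\[
 \err_n\leq C(v+\sigma^2)+R_n,
\]
where $R_n$ can be chosen as follows.
\begin{enumerate}[(a)]
\item If $\Mean[W^{d+7}]<\infty$, then $R_n=C_d(1+\Lambda)^{4d+8}\alpha_d(n)$.
\item If $\nu$ and $\mu$ are concentrated on one linear subspace of dimension $d_1$, then $(R_n)$ is a sequence tending to zero that depends only on $\Lambda$, $d_1$, $d_2$ and the structural constants.
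\end{enumerate}
\end{theorem}

\begin{rem}[Uniformity on compact sets]\label{rem:compact}
Let $\mathcal K\subseteq\supp(\nu)$ be compact and $r>0$. The $\nu$-measure of the open balls of radius $r$ centred in $\mathcal K$ has a positive lower bound $\nu_r$. By Lemma~\ref{lem:sqrt}, $G^n_0(x)\leq2G^n_0(x')+Lr^2$ whenever $|x-x'|<r$. Integrating in $x'$ gives
\[
 \Mean\Bigl[\sup_{\mathcal K}\,(V_0-w^n_0)\Bigr]\leq Lr^2+2\err_n/\nu_r .
\]
For fixed $N$ we may take $D=\emptyset$, $\Lambda=N$ and $d_1=d$. Since $w^n$ is monotone in $n$, we then recover the almost sure, locally uniform convergence of \cite{BF} for the present class.
\end{rem}

The proof needs four lemmas. Denote the gap at the visited state before and after the update, and their difference, by
\[
 g^n_j\doteq G^n_j(X^n_j),\qquad e^n_j\doteq G^{n+1}_j(X^n_j),\qquad\delta^n_j\doteq g^n_j-e^n_j\geq0 .
\]
Since $w^n$ is independent of $\zeta^n$, we have $\Mean[g^n_0]=\err_n$. Let $X^{*n}$ be the optimal trajectory for the true noise of iteration $n$:
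\[
 X^{*n}_0\doteq\zeta^n,\qquad X^{*n}_{j+1}\doteq\Phi_j(X^{*n}_j)+\xi^n_{j+1}.
\]
Unlike the $X^n$, these trajectories are independent and identically distributed. By a \emph{stopping time} we mean a stopping time $\tau$ of $(\xi_1,\dots,\xi_N)$ with values in $\{0,\dots,N,\infty\}$. Its value at iteration $n$ is written $\tau_n$. Quantities evaluated at time $\infty$ are zero.

\begin{lemma}\label{lem:forward}
For every stopping time $\tau$,
\begin{equation}\label{eq:forward}
 \Mean\Bigl[\max_j|X^n_j-X^{*n}_j|^2\Bigr]+\Mean[g^n_{\tau_n}]\leq C(\err_n+v).
\end{equation}
There is a function $S\geq1$ of $(\zeta,\xi_1,\dots,\xi_N)$, with $\|S\|_q\leq C\|W\|_q$ for all $q\geq1$, whose value $S_n$ at iteration $n$ bounds all the numbers $|X^n_j|$, $|X^{*n}_j|$, $|\gamma^n_j|$ and $(g^n_j)^{1/2}$.
\end{lemma}

\begin{proof}
We drop the index $n$. Lemma~\ref{lem:sqrt} gives
\begin{equation}\label{eq:compare}
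 \sqrt{g_j}\leq\sqrt{G_j(X^*_j)}+\ell|X_j-X^*_j| .
\end{equation}
Subtract the recursions for $X$ and $X^*$. By Lemma~\ref{lem:onestep}, \eqref{eq:compare} and Gronwall's lemma,
\begin{equation}\label{eq:coupling}
 \max_j|X_j-X^*_j|\leq\frac CN\sum_{j<N}\sqrt{G_j(X^*_j)}+C\max_j\Bigl|\sum_{i\leq j}\bigl(\chi(\xi_i)-\xi_i\bigr)\Bigr| .
\end{equation}
The last sum is a martingale with terminal second moment at most $v$. By \eqref{eq:super}, $G_j(X^*_j)$ is a non-negative supermartingale with initial mean $\err_n$. Now \eqref{eq:forward} follows from Doob's inequality, optional stopping and \eqref{eq:compare}.

Define $\hat W$ as $W$, with $\chi(\xi_i)$ in place of $\xi_i$. The $\chi(\xi_i)$ are conditional expectations of the $\xi_i$ with respect to a common $\sigma$-algebra for which $\zeta$ is measurable. Hence $\|\hat W\|_q\leq\|W\|_q$ by Jensen's inequality. The linear growth of $b$ and $u^*$ gives $\max_j|X^*_j|\leq CW$. By \eqref{eq:growth}, \eqref{eq:coupling} and \eqref{eq:control}, we may take $S=C(W+\hat W)$.
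\end{proof}

In the next estimate, only time zero and the jump times carry a weight of order one.

\begin{lemma}\label{lem:backward}
For every $n\geq0$,
\[
 \err_n\leq C(v+\sigma^2)+C\Mean\Bigl[\delta^n_0+\frac{1+\Lambda}{N}\sum_{j=1}^N\delta^n_j+\sum_{j=1}^N\delta^n_j\ind_{D^c}(\xi^n_j)\Bigr].
\]
\end{lemma}

\begin{proof}
Fix $j<N$ and drop the index $n$. Write $G\doteq G^n_{j+1}$, $G^+\doteq G^{n+1}_{j+1}$ and $Y\doteq Y^n_j$. By \eqref{eq:control}, the controls induced by $w^n$ and $w^{n+1}$ at $X_j$ differ by at most $4\kappa\ell\sqrt{g_j}$. So \eqref{eq:tight}, \eqref{eq:upper} and Lemma~\ref{lem:sqrt} give $\sqrt{e_j}\leq\sqrt{PG^+(Y)}+2\theta\sqrt{g_j}$. Since $e_j\leq g_j$, this implies
\begin{equation}\label{eq:b1}
 e_j\leq PG^+(Y)+4\theta g_j .
\end{equation}

The function $G^+$ depends on $\xi\doteq\xi_{j+1}$, so the mean of $PG^+(Y)$ need not equal that of $e_{j+1}$. To compare them, let $\xi'$ have law $\mu$ and be independent of all other variables. Put $X\doteq Y+\chi(\xi)=X_{j+1}$ and $X'\doteq Y+\chi(\xi')$. Then
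\begin{equation}\label{eq:b2}
 \Mean[PG^+(Y)]\leq\Mean[G^+(X')]+\ell^2v/N .
\end{equation}
This is clear for plain simulation. For averaged simulation, apply \eqref{eq:semiconcave} to $G^+$ at $Y+m$ and integrate over $D$; the linear term vanishes.

Let $A$ be the event that both $\xi$ and $\xi'$ lie in $D$. The pair $(G,Y)$ is independent of $(\xi,\xi')$. Using $G^+\leq G$ and then exchanging $\xi$ with $\xi'$, we find
\begin{equation}\label{eq:b3}
\begin{split}
 \Mean[G^+(X');A^c]&\leq\Mean[G(X');A^c]=\Mean[g_{j+1};A^c]\\
 &\leq\Mean[e_{j+1};A^c]+\Mean\bigl[\delta_{j+1}\bigl(\Lambda/N+\ind_{D^c}(\xi)\bigr)\bigr].
\end{split}
\end{equation}
Let $\beta\doteq|\chi(\xi)-m|\ind_D(\xi)$, and define $\beta'$ in the same way from $\xi'$. On $A$ we have $|X-X'|\leq\beta+\beta'$. Two applications of Lemma~\ref{lem:sqrt} give, on $A$,
\begin{align*}
 G^+(X')-e_{j+1}&\leq2\ell(\beta+\beta')\sqrt{G(X')}\\
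 &\leq2\ell\Bigl(\beta\sqrt{G(X')}+\beta'\sqrt{G(X)}+\ell\beta'(\beta+\beta')\Bigr).
\end{align*}
Here $\beta$ is independent of $G(X')$, and $\beta'$ is independent of $G(X)$. Also $\Mean[\beta]=\sigma/N$ and $\Mean[\beta^2]\leq v/N$. By \eqref{eq:forward}, the last expression has mean at most $C(v+\sigma\sqrt{\err_n+v})/N$.

Combine this with \eqref{eq:b1}--\eqref{eq:b3} and $g_j=e_j+\delta_j$:
\begin{multline*}
 (1-4\theta)\Mean[e_j]\leq\Mean[e_{j+1}]+4\theta\Mean[\delta_j]
 +\Mean\bigl[\delta_{j+1}\bigl(\Lambda/N+\ind_{D^c}(\xi_{j+1})\bigr)\bigr]\\
 +\frac CN\bigl(v+\sigma\sqrt{\err_n+v}\bigr).
\end{multline*}
We have $e_N=0$, $\theta\leq C/N$ and $(1-4\theta)^{-N}\leq e^{8\kappa LT}$. Iterate the inequality and use $\err_n=\Mean[e_0+\delta_0]$. Young's inequality absorbs the term $C\sigma\sqrt{\err_n+v}$, and the claim follows.
\end{proof}

Next we carry information forward in time along the optimal motion without jumps. For $i\leq j$, define
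\[
 \Theta_{i,i}(x)\doteq x,\qquad\Theta_{i,j+1}(x)\doteq\Phi_j(\Theta_{i,j}(x))+m .
\]
By Lemma~\ref{lem:onestep} and (A6),
\begin{equation}\label{eq:bilip}
 C^{-1}|x-x'|\leq|\Theta_{i,j}(x)-\Theta_{i,j}(x')|\leq C|x-x'| .
\end{equation}

\begin{lemma}\label{lem:transport}
There is a constant $C_0$, depending only on the structural constants, with the following property. Let $0<\eps\leq1/4$, $\eta\doteq\eps^3/(1+\Lambda)$ and $0\leq j-i\leq\eta N$. Then the gap of every subsolution satisfies
\begin{equation}\label{eq:transport}
 (1-\eps)\sqrt{G_j(\Theta_{i,j}(x))}\leq\sqrt{G_i(x)}+C_0\sqrt{\eps^3v},\qquad x\in\R^d .
\end{equation}
Moreover,
\begin{equation}\label{eq:speed}
 |\Theta_{i,j}(x)-x|\leq C(1+|x|)\frac{j-i}{\eta N}.
\end{equation}
\end{lemma}

\begin{proof}
Let $X^*$ be the optimal trajectory started from $x$ at time $i$. The event $A$ that $\xi_{i+1},\dots,\xi_j$ all lie in $D$ has probability at least $1-\eta\Lambda\geq1-\eps$. On $A$, Gronwall's lemma and Lemma~\ref{lem:sqrt} give
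\[
 \sqrt{G_j(\Theta_{i,j}(x))}\leq\sqrt{G_j(X^*_j)}+C\max_{i\leq l\leq j}\Bigl|\sum_{k=i+1}^l(\xi_k-m)\ind_D(\xi_k)\Bigr| .
\]
By \eqref{eq:super} and Jensen's inequality, the first term on the right has mean at most $\sqrt{G_i(x)}$. By Doob's inequality, the maximum has mean at most $2\sqrt{\eta v}$. Integrating over $A$ proves \eqref{eq:transport}.

For \eqref{eq:speed} we may assume $\eta N\geq1$. We have $(j-i)m=\Mean[\xi_{i+1}+\dots+\xi_j\mid A]$, and this has norm at most $C$ by (A3). The choice $j-i=\lfloor\eta N\rfloor$ shows that $|m|\leq C/(\eta N)$. Each step of $\Theta$ therefore moves a point $z$ by at most $C(1+|z|)/(\eta N)$, and Gronwall's lemma applies.
\end{proof}

The last lemma bounds the increments at a stopping time. Put $\bar\err_K\doteq K^{-1}\sum_{n<K}\err_n$.

\begin{lemma}\label{lem:count}
Let $\tau$ be a stopping time, $p\doteq\Prb(\tau<\infty)$, $0<\eps\leq1/4$ and $K\geq1$. Then
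\begin{equation}\label{eq:count}
 \frac1K\sum_{n<K}\Mean[\delta^n_{\tau_n}]\leq C\eps(\bar\err_K+v)+I_K(\tau,\eps),
\end{equation}
where $I_K=I_K(\tau,\eps)$ has the following properties.
\begin{enumerate}[(i)]
\item $I_K\leq Cp^{1/3}$.
\item In case (a) of Theorem~\ref{thm:main}, $I_K\leq C_d(1+\Lambda)\eps^{-2d-3}p^{\vartheta}\alpha_d(K)$, where $\vartheta\doteq1/(2d+14)$.
\item In case (b), if $\sigma\leq1$, then $I_K$ is bounded by a sequence tending to zero that depends only on $\eps$, $\Lambda$, $d_1$, $d_2$ and the structural constants.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: active iterations.} For $r>0$, call iteration $n$ \emph{$r$-active} if $\tau_n<\infty$ and, at $j=\tau_n$,
\[
 e^n_j+\eps\bigl(|X^n_j-X^{*n}_j|^2+C_0^2v\bigr)<r^2<(1-3\eps)^2g^n_j .
\]
The values of $r^2$ for which this holds form an interval of length at least
\[
 \delta^n_j-\eps\bigl(6g^n_j+|X^n_j-X^{*n}_j|^2+C_0^2v\bigr).
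\]
Let $\mathcal N(r)$ be the number of $r$-active iterations $n<K$. By \eqref{eq:forward}, inequality \eqref{eq:count} holds with
\[
 I_K\doteq\frac1K\int_0^\infty\Mean[\mathcal N(r)]\,2r\,dr .
\]
An $r$-active iteration has $r<S_n$. Hence $I_K\leq\Mean[S^2;\tau<\infty]$, and H\"older's inequality gives (i).

\smallskip
\emph{Step 2: separation.} Let $\eta$ be as in Lemma~\ref{lem:transport}. Suppose that $k<n$ are both $r$-active and that $0\leq\tau_n-\tau_k\leq\eta N$. We claim that
\begin{equation}\label{eq:separation}
 \ell\,\bigl|X^n_{\tau_n}-\Theta_{\tau_k,\tau_n}(X^k_{\tau_k})\bigr|>\eps r .
\end{equation}
Assume the contrary. We have $G^n\leq G^{k+1}$ and $C_0\sqrt{\eps^3v}<\eps r$. Inequality \eqref{eq:transport} holds for every subsolution, hence for every realization of $w^{k+1}$. Together with Lemma~\ref{lem:sqrt} it gives
\[
 (1-\eps)\sqrt{g^n_{\tau_n}}\leq\sqrt{e^k_{\tau_k}}+2\eps r<(1+2\eps)r<(1+2\eps)(1-3\eps)\sqrt{g^n_{\tau_n}} .
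\]
This is impossible, since $(1+2\eps)(1-3\eps)<1-\eps$.

\smallskip
\emph{Step 3: decreasing subsequences.} We use the classical first moment bound for Ulam's problem; cf.\ \cite{Ham}. Let $A\subseteq\{\tau<\infty\}$ be an event determined by $(\zeta,\xi_1,\dots,\xi_N)$, and put $s\doteq K\Prb(A)$. Keep the iterations $n<K$ at which $A$ occurs. Let $H_A$ be the length of the longest strictly decreasing subsequence of their times $\tau_n$. Then
\begin{equation}\label{eq:ulam}
 \Mean[H_A]\leq6\sqrt{s}.
\end{equation}
For $s\leq1$ this follows from $\Mean[H_A]\leq s$. For $s>1$, independence and exchangeability give
\[
 \Prb(H_A\geq k)\leq\binom Kk\frac{\Prb(A)^k}{k!}\leq\Bigl(\frac{e^2s}{k^2}\Bigr)^k .
\]
This is at most $4^{-k}$ once $k\geq2e\sqrt s$, so $\Mean[H_A]\leq2e\sqrt s+1/3\leq6\sqrt s$.

\smallskip
\emph{Step 4: proof of (ii).} Divide $\{0,\dots,N\}$ into at most $2/\eta$ blocks of consecutive integers, each of diameter at most $\eta N$. Let $\bar\jmath$ be the last element of the block containing $j$. If $j=\tau_n<\infty$, put
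\[
 \Xi_n\doteq\Theta_{j,\bar\jmath}(X^n_j),\qquad\Xi^*_n\doteq\Theta_{j,\bar\jmath}(X^{*n}_j).
\]
The triples $(\tau_n,\Xi^*_n,S_n)$ are independent copies of a triple $(\tau,\Xi^*,S)$ determined by $(\zeta,\xi_1,\dots,\xi_N)$. By \eqref{eq:speed}, $|\Xi^*|\leq CS$.

Fix $r$, and tile $\R^d$ by the half-open cubes $Q$ of the lattice $r\mathbb Z^d$. If $n$ is $r$-active and $\Xi^*_n\in Q$, then $\Xi_n$ lies within distance $Cr/\eps$ of $Q$, by \eqref{eq:bilip}. Suppose that $k<n$ are $r$-active and that $\tau_k\leq\tau_n$ lie in the same block. Then \eqref{eq:separation} and \eqref{eq:bilip} give $|\Xi_n-\Xi_k|>\eps r/C_1$, with $C_1$ depending only on the structural constants.

Cut the above neighbourhood of $Q$ into at most $C_d\eps^{-2d}$ pieces of diameter at most $\eps r/C_1$. Along the $r$-active iterations with a given block and a given piece, the times $\tau_n$ must then be strictly decreasing. With $A_Q\doteq\{\tau<\infty,\ \Xi^*\in Q,\ S>r\}$, we conclude that
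\[
 \mathcal N(r)\leq C_d\,\eta^{-1}\eps^{-2d}\sum_QH_{A_Q}.
\]

We sum over the cubes as is done for empirical measures \cite{FG}. We have $\sum_Q(1+\dist(0,Q))^{-d-1}\leq C_d(1\vee r^{-d})$. By the Cauchy--Schwarz inequality,
\[
 \sum_Q\sqrt{\Prb(A_Q)}\leq C_d(1\vee r^{-d/2})\,\Mean[S^{d+1};S>r,\ \tau<\infty]^{1/2}.
\]
The last expectation is at most
\[
 (1\wedge r^{-5})\Mean[S^{d+6};\tau<\infty]\leq C_d(1\wedge r^{-5})\,p^{1/(d+7)} .
\]
Thus \eqref{eq:ulam} yields
\[
 \Mean[\mathcal N(r)]\leq C_d\,\eta^{-1}\eps^{-2d}p^\vartheta\sqrt K\cdot
 \begin{cases}r^{-d/2}&\text{if }r\leq1,\\ r^{-5/2}&\text{if }r>1.\end{cases}
\]
For $r<K^{-1/d}$ we use instead $\Mean[\mathcal N(r)]\leq Kp$. Integration gives
\[
 I_K\leq C_d\,\eta^{-1}\eps^{-2d}p^\vartheta\Bigl(K^{-2/d}+K^{-1/2}\int_{K^{-1/d}}^1r^{1-d/2}dr+K^{-1/2}\Bigr),
\]
which is (ii).

\smallskip
\emph{Step 5: proof of (iii).} By (A3), $N|\Mean[\xi_1]|\leq C$ and $N\Mean[|\xi_1|^2]\leq\Mean[|\xi_1+\dots+\xi_N|^2]\leq C$. The Cauchy--Schwarz inequality then gives
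\[
 \Mean\sum_j|\chi(\xi_j)|\leq\sigma+N|\Mean[\xi_1]|+2N\int_{D^c}|y|\,\mu(dy)\leq C(1+\Lambda).
\]
For $R\geq1$, let $A_R\doteq\{S+\sum_j|\chi(\xi_j)|\leq R\}$. By the inequalities of Markov and H\"older, $\Mean[S^2;A_R^c]\leq C((1+\Lambda)/R)^{1/3}$.

Consider the iterations at which $A_R$ occurs and $\tau_n<\infty$. Put
\[
 U^n_j\doteq\zeta^n+\sum_{i<j}\bigl(hB\gamma^n_i+\chi(\xi^n_{i+1})\bigr),
 \quad\text{so that}\quad X^n_j=U^n_j+h\sum_{i<j}b(X^n_i).
\]
Take two such iterations with $0\leq\tau_n-\tau_k\leq\eta N$. Gronwall's lemma and \eqref{eq:speed} give
\[
 \bigl|X^n_{\tau_n}-\Theta_{\tau_k,\tau_n}(X^k_{\tau_k})\bigr|
 \leq|U^n_{\tau_n}-U^k_{\tau_k}|+Ch\sum_{i<N}|U^n_i-U^k_i|+CR\,\frac{\tau_n-\tau_k}{\eta N}.
\]
The step functions $t\mapsto U^n_{\lfloor t/h\rfloor}$ take values in a fixed subspace of dimension at most $d_1+d_2$. Their supremum and total variation are at most $CR$. By Helly's selection theorem, the set of all $\R^{d_1+d_2}$-valued functions with these bounds is totally bounded in $L^1(0,T)$. This set depends neither on $d$ nor on $N$.

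Fix $r_0>0$, and classify the iterations by the approximate values of $U^n$ in $L^1$, of $U^n_{\tau_n}$, and of $\tau_n/N$. We obtain at most $n_0$ classes such that, within a class, the times differ by at most $\eta N$ and the above bound is at most $\eps r_0/\ell$. The number $n_0$ depends only on $R$, $r_0$ and the parameters listed in (iii). For $r\geq r_0$, \eqref{eq:separation} forces the times of the $r$-active iterations in one class to decrease strictly. None of these iterations is $r$-active for $r\geq R$. By \eqref{eq:ulam},
\[
 I_K\leq C\Bigl(\frac{1+\Lambda}R\Bigr)^{1/3}+r_0^2+\frac{6n_0R^2}{\sqrt K}.
\]
The infimum of the right-hand side over $R$ and $r_0$ tends to zero as $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau^{(k)}$ be the time of the $k$-th jump, and $p_k\doteq\Prb(\tau^{(k)}<\infty)$. Then $p_k\leq\Lambda^k/k!$, so $p_k\leq2^{-k}$ for $k\geq2e\Lambda$. The last sum in Lemma~\ref{lem:backward} is the sum over $k\geq1$ of the increments at the times $\tau^{(k)}$.

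Average Lemma~\ref{lem:backward} over $n<K$, and let $0<\eps_0\leq1/4$. Apply Lemma~\ref{lem:count} to the constant times with $\eps=\eps_0/(1+\Lambda)$, and to $\tau^{(k)}$ with $\eps=\eps_0/k^2$. The constant times have total weight $2+\Lambda$. Therefore
\begin{multline*}
 \bar\err_K\leq C(v+\sigma^2)+C\eps_0(\bar\err_K+v)\\
 +C(2+\Lambda)\max_jI_K\Bigl(j,\frac{\eps_0}{1+\Lambda}\Bigr)+C\sum_{k\geq1}I_K\Bigl(\tau^{(k)},\frac{\eps_0}{k^2}\Bigr).
\end{multline*}
Choose $\eps_0$, depending only on the structural constants, so that $C\eps_0\leq1/2$. The term $C\eps_0\bar\err_K$ is absorbed on the left. As $\err_K\leq\bar\err_K$, it remains to bound the second line.

In case (a), Lemma~\ref{lem:count}(ii) bounds it by
\[
 C_d\,\alpha_d(K)\Bigl((1+\Lambda)^{2d+5}+(1+\Lambda)\sum_{k\geq1}k^{4d+6}p_k^\vartheta\Bigr)\leq C_d(1+\Lambda)^{4d+8}\alpha_d(K).
\]
In case (b) we may assume $\sigma\leq1$, since $\err_K\leq C$. By Lemma~\ref{lem:count}(iii), each term is bounded by a sequence tending to zero that depends only on $k$ and the permitted parameters. By Lemma~\ref{lem:count}(i), the $k$-th term of the series is also at most $C(\Lambda^k/k!)^{1/3}$. This is summable in $k$, and dominated convergence finishes the proof.
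\end{proof}

\section{Convergence for L\'evy-driven systems}\label{sec:levy}

Let $Z$ be a L\'evy process in $\R^d$ with L\'evy measure $\Pi$ and Gaussian covariance $\Sigma$. For each $N$, take $\xi_j\doteq Z_{jh}-Z_{(j-1)h}$. Suppose that $Z_T$ and $\nu$ have finite moments of order $d+7$. Doob's inequality for the martingale $Z_t-t\Mean[Z_1]$ then bounds $\Mean[W^{d+7}]$ uniformly in $N$. We write $\err^N_n$ for the error of the problem with $N$ time steps.

\begin{theorem}\label{thm:levy}
In this setting, assume that \emph{(A1)--(A6)} hold for all $N\geq N_0$ with the same structural constants.
\begin{enumerate}[(i)]
\item If $Z$ is a compound Poisson process with drift, then plain simulation gives
\[
 \sup_{N\geq N_0}\err^N_n\leq C_d\bigl(1+T\,\Pi(\R^d)\bigr)^{4d+8}\alpha_d(n).
\]
\item If $Z$ has finite variation, then plain simulation gives $\lim_{n}\sup_{N\geq N_0}\err^N_n=0$.
\item For general $Z$, use averaged simulation with $D=\{|y|\leq1/(k+1)\}$ at the iterations $2^k-1\leq n<2^{k+1}-1$, $k\geq0$. Then
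\[
 \limsup_{n\to\infty}\sup_{N\geq N_0}\err^N_n\leq C\tr\Sigma .
\]
\end{enumerate}
In (i), in (ii), and in (iii) with $\Sigma=0$, the quantities
\[
 \Mean\Bigl[\sup_{\mathcal K}\,(V_0-w^n_0)\Bigr]\qquad\text{and}\qquad
 \Mean\int\bigl(J(x,u^{w^n})-V_0(x)\bigr)\,\nu(dx)
\]
also tend to zero uniformly in $N\geq N_0$, for every compact $\mathcal K\subseteq\supp(\nu)$.
\end{theorem}

\begin{proof}
We use the L\'evy--It\^o decomposition \cite[Chapter~4]{Sato}. In (i) and (ii), write $Z_t=zt+\tilde Z_t$, where $\tilde Z_t$ is the sum of the jumps of $Z$ up to time $t$.

For (i), take $D=\{zh\}$. Then $v=\sigma=0$, and $\Lambda=T\,\Pi(\R^d)$ is admissible in Theorem~\ref{thm:main}(a).

For (ii), take $D=\{|y-zh|\leq\rho\}$, and put $s(\rho)\doteq T\int(|y|\wedge\rho)\,\Pi(dy)$. Since $Z$ has finite variation, $s(\rho)$ is finite and tends to zero with $\rho$. The function $y\mapsto|y|\wedge\rho$ is subadditive, so $N\Mean[|\tilde Z_h|\wedge\rho]\leq s(\rho)$. Hence, for every $N$,
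\[
 N\mu(D^c)\leq s(\rho)/\rho,\qquad\sigma\leq2s(\rho),\qquad v\leq\rho\,s(\rho).
\]
Apply Theorem~\ref{thm:main}(a), let $n\to\infty$, and then let $\rho\to0$.

For (iii), let $D=\{|y|\leq\rho\}$. Chebyshev's inequality gives $N\mu(D^c)\leq C/\rho^2$. For $r>0$, decompose $Z$ into a drift $z_rt$, the sum of its jumps of norm above $r$, and a centred martingale. The martingale has variance $\tr\Sigma+\int_{|y|\leq r}|y|^2\Pi(dy)$ per unit time. Distinguish whether $Z$ has a jump of norm above $r$ in $(0,h]$, and use $|x+y|^2\wedge\rho^2\leq2\rho|x|+2|y|^2$. This gives
\begin{align*}
 v&\leq N\Mean[|Z_h|^2\wedge\rho^2]\\
 &\leq T\Bigl(\rho^2\,\Pi(|y|>r)+2\rho|z_r|+2\tr\Sigma+2\int_{|y|\leq r}|y|^2\,\Pi(dy)\Bigr).
\end{align*}
Letting $\rho\to0$ and then $r\to0$, we get $\limsup_{\rho\to0}\sup_Nv\leq2T\tr\Sigma$. The bound in Theorem~\ref{thm:main} does not depend on the initial subsolution. Conditioning on the past, we may therefore apply it to the $2^k$ iterations that use $\rho=1/(k+1)$. The remainder is at most $C_d(k+1)^{8d+16}\alpha_d(2^k)$, which tends to zero. Since $\err^N_n$ is non-increasing in $n$, this proves (iii).

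The last assertion follows from Remark~\ref{rem:compact} and Proposition~\ref{prop:policy}.
\end{proof}

Replacing small jumps by their mean is a standard device in the simulation of L\'evy processes; see \cite{AR}. Here it affects only the points at which hyperplanes are computed, so $w^n\leq V$ holds for the true problem at every iteration.

\section{Lower bounds}\label{sec:lower}

We show that the exponent in Theorem~\ref{thm:levy}(i) is optimal for $d\geq5$, and that the term $\tr\Sigma$ in Theorem~\ref{thm:levy}(iii) cannot be dropped. Both obstructions are present without any control. Take
\[
 T=1,\qquad\Gamma=\{0\},\qquad b=0,\qquad f=c=0,\qquad F(x)=|x|^2 .
\]
Let $w$ be a subsolution such that each $w_j$ is a maximum of at most $n+1$ affine functions. This covers the output of $n$ iterations from $w^0=0$, with either type of simulation.

\begin{proposition}\leavevmode
\begin{enumerate}[(a)]
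\item If $\nu$ is uniform on $[0,1]^d$, then $\int(V_0-w_0)\,d\nu\geq c_d(n+1)^{-2/d}$ for every noise distribution, where $c_d>0$ depends only on $d$.
\item Let $d=1$, and let $\nu$ and $\mu$ be centred normal laws with variances $\Sigma>0$ and $h\Sigma$. There is an absolute constant $c_0>0$ such that $\int(V_0-w_0)\,d\nu\geq c_0\Sigma$ whenever $N$ is large enough in terms of $n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) is the usual volume bound from quantization. The function $V_0-|\cdot|^2$ is affine. The difference between $V_0$ and an affine minorant is therefore at least $|x-x'|^2$ for some point $x'$. So $G_0$ dominates the squared distance to a set of $n+1$ points. Balls around these points whose radius is a small multiple of $(n+1)^{-1/d}$ cover at most half of the cube, and (a) follows.

For (b), scaling reduces the claim to $\Sigma=1$. Then $V_j(x)=x^2+1-jh$, and the density of $X_j$ is bounded below on $[-2,2]$ by a positive absolute constant. Put $a_j\doteq\Mean[G_j(X_j)]$. The subsolution property gives $P^lw_{j+l}\geq w_j$, and
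\begin{equation}\label{eq:drop}
 a_j-a_{j+l}=\Mean\bigl[(P^lw_{j+l}-w_j)(X_j)\bigr]\geq0 .
\end{equation}
The function $\sqrt{G_j}$ is $1$-Lipschitz. If $G_j>1/2$ somewhere on $[-1,1]$ for some $j$, then $a_0\geq a_j$ is bounded below by a positive absolute constant, and we are done. Otherwise $w_j(1)+w_j(-1)-2w_j(0)\geq1$ for all $j$. The measure $w_j''$, which has at most $n$ atoms, then gives mass at least one to $[-1,1]$.

Take a smooth $\psi_0\geq0$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Put $\psi(x)\doteq\psi_0(x)-e^{9/2}(\psi_0(x-3)+\psi_0(x+3))$. Then $\psi=1$ on $[-1,1]$, and $\psi$ is supported in $[-5,5]$. Let $g\doteq P^lw_{j+l}$ and $s\doteq\sqrt{lh}$. The function $g''$ is a non-negative combination of normal densities of variance $s^2$, so $g''(x+3s)+g''(x-3s)\geq2e^{-9/2}g''(x)$. Hence
\begin{equation}\label{eq:test}
 \int\psi\Bigl(\frac{x-x'}s\Bigr)g''(x)\,dx\leq0\qquad\text{for every }x' .
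\end{equation}

Assume $N\geq25\cdot100^{n^2}$, and let $j\leq N/2$. There is $k\in\{0,\dots,n^2\}$ such that, with $l=100^k$ and $s=10^k\sqrt h$, no two atoms of $w_j''$ have their distance in $(s,10s]$. The atoms thus form clusters of diameter at most $s$ that are more than $10s$ apart. From each cluster that meets $[-1,1]$, pick an atom $x'\in[-1,1]$. Let $\Psi$ be the sum of the functions $\psi((\cdot-x')/s)$. Their supports are disjoint and lie in $[-2,2]$, and $\int\Psi\,dw_j''\geq1$. By \eqref{eq:test} and integration by parts,
\[
 1\leq\int\Psi''\,(w_j-g)\,dx\leq\frac{\|\psi''\|_\infty}{lh}\int_{-2}^2(g-w_j)\,dx .
\]
With \eqref{eq:drop} this gives $a_j-a_{j+l}\geq c_1lh$ for an absolute constant $c_1>0$. Start from $j=0$, and repeat the step $j\mapsto j+l$ until $j>N/2$. Summing, we find $a_0\geq c_1/2$.
\end{proof}

To sum up, on smooth problems with strongly convex control costs, jump noise allows a number of iterations that is independent of the time step, whereas Gaussian noise in general does not. This is in line with the slow convergence reported in \cite[Section~6.2]{BF} for a discretized diffusion. We have not decided whether plain simulation converges uniformly in $N$ for pure jump noise of infinite variation, and we do not claim that the rate is optimal for $d\leq4$. Our constants grow exponentially in $(a+\kappa L)T$, and we have not optimized the power of $\Lambda$. Like the theorem of \cite{BF}, our results assume exact evaluation of the Bellman operator.

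\end{document}
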